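# Scale-free sparse ERGMs with a fixed number of edges: degree cutoff and condensation onto a core

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exponential random graph models on simple graphs with $n$ vertices and a prescribed number of edges of order $n$, with a sufficient statistic of the form $\sum_v f(d_v)$. For power law weights with exponent $\tau>2$, the number of vertices with degree in any given set obeys the same law of large numbers or Poisson limit as in an independent sample from an explicit distribution. This holds at every edge density if $\tau<3$, and outside a window of $n^{1/2+\varepsilon}$ edges around the critical value if $\tau\ge3$. Above the critical density, the surplus degree condenses onto a core of order $n^{2/3}(\log n)^{-1/3}$ vertices. For stretched exponential weights of index $\alpha\in(0,1)$, the core has order $n^{(2-\alpha)/(3-\alpha)}$ vertices. At the critical density, for $2<\tau<3$, the power law is cut off at degree $n^{1/(5-\tau)}$. These exponents were predicted by Dorogovtsev, Mendes, Povolotsky and Samukhin.

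## 1. Introduction

Exponential random graph models (ERGMs) are a standard tool in the analysis of social networks. Many of them are degenerate, in that their typical samples look nothing like the data [11, 18]. Mukherjee [17] reweighted the Erdős–Rényi law $G(n,\beta/n)$ by $\exp\sum_v f(d_v)$, where $d_v$ is the degree of $v$. He proved that if $f(k)=o(k\log k)$, the model stays sparse and $f$ can be estimated from one graph. This growth condition forces light tailed degrees. The power law case, which requires $f(k)\approx\log k!-\tau\log k$, was left open there. For other regimes and statistics, see [6, 7].

For such $f$ the number of edges has to be controlled. In the model of [17] the complete graph has weight $\exp\{(\frac12+o(1))n^2\log n\}$, while all graphs with $O(n)$ edges together have weight $e^{O(n\log n)}$. We therefore condition on the number of edges, which is a common practical response to degeneracy [18].

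The conditioned model is known in physics as the equilibrium ensemble of scale-free networks [4, 5, 9]. If loops and multiple edges are allowed, its degrees follow the balls-in-boxes model [1]. That model is well understood: for power law weights above a critical density, one vertex takes the whole surplus (see [13]).

For simple graphs, Burda and Krzywicki [5] argued that a critical power law with $2<\tau<3$ is cut off at degree $n^{1/2}$. Dorogovtsev, Mendes, Povolotsky and Samukhin [8] predicted instead a cutoff at $n^{1/(5-\tau)}$. They also predicted that the single hub is replaced by a core of between $n^{1/2}$ and $n^{2/3}$ vertices. Their derivation truncates a series inside an integral representation and applies a saddle point approximation. To our knowledge it has not been made rigorous.

This paper proves these two predictions of [8]. For power law weights it also describes the degrees of a single sample up to the largest one, finds the limiting profile across the critical window when $2<\tau<3$, and gives asymptotically normal estimates of $f$.

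The difficulty is that simplicity is not a mild conditioning. Its probability tends to zero once the second moment of the degrees diverges [12], and here it is small enough to decide which degree sequences occur. The enumeration formulas of [10, 15, 16] do not cover all the sequences that must be summed over. We use only a bound on the increments of the logarithm of this probability, together with its monotonicity under splitting vertices.

### 1.1. Outline of the paper

Sections 1.2–1.4 define the model and state the results, and Section 2 gives examples. Section 3 states the lemmas and derives the main results from them (Section 3.1). The lemmas are proved in Section 3.2, and the result on estimation in Section 3.3.

### 1.2. The model

**Definition 1.1.** Let $f:\mathbb N_0\to\mathbb R$. Let $m=m_n$ and $M=2m$, and assume throughout that $M/n\to\rho\in(0,\infty)$. On simple graphs with vertex set $[n]$ and $m$ edges, define
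$$
\mathbb Q(G)=\frac{\exp\sum_v f(d_v(G))}{(M-1)!!\,Z_n},
$$
where $Z_n$ makes $\mathbb Q$ a probability measure. The *weights* of the model are $w(k)=e^{f(k)}/k!$. We write $h_k$ for the number of vertices of degree $k$, put $h(A)=\sum_{k\in A}h_k$, and write $\Delta$ for the largest degree.

This is the model of [17] conditioned to have $m$ edges. Adding an affine function to $f$ does not change $\mathbb Q$.

### 1.3. Statement of main results

The first theorem is elementary and parallels the balls-in-boxes model. It locates the transition.

**Theorem 1.2.** Let $\phi(u)=\sum_k w(k)u^k$. Then
$$
\lim_{n\to\infty}\frac1n\log Z_n=J:=\inf_{u>0}\{\log\phi(u)-\rho\log u\}.
$$
The limit is finite if and only if $f(k)\le\log k!+O(k)$. In that case the infimum is attained at a unique $u$, and for each $k$,
$$h_k/n\xrightarrow{p}\sigma(k):=w(k)u^k/\phi(u).$$

Suppose that $w$ is a probability distribution with finite mean $\rho_c$, and that $\phi$ has radius of convergence $1$. For $\rho<\rho_c$ we have $u<1$, and $\sigma$ has an exponential tail. For $\rho\ge\rho_c$ we have $\sigma=w$. If
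$$\delta:=\rho-\rho_c>0,$$
a total degree of about $\delta n$ is missing from the limit. The following distribution accounts for it.

**Definition 1.3.** Let $w$ be a probability distribution. For $s\in\mathbb R$ and $t>0$ put
$$
\Lambda(s,t)=\log\sum_k w(k)e^{sk-tk(k-1)},\qquad \Phi(s,t)=n\Lambda(s,t)-sM+(Mt-\tfrac12)^2 .
$$
The convex function $\Phi$ has a unique minimizer (Lemma 3.3). From now on $(s,t)$ denotes this minimizer, and $\Lambda$ and $\Phi_*$ denote the values of the two functions there. Set
$$
p(k)=w(k)e^{sk-tk(k-1)-\Lambda},\qquad \nu_*=2Mt-1 .
$$
All these quantities depend on $n$. The stationarity equations are
$$
n\sum_k kp(k)=M,\qquad n\sum_k k(k-1)p(k)=M\nu_* .\tag{1.1}
$$

**Theorem 1.4.** Let $w$ be a probability distribution with mean $\rho_c$ and $w(k)\asymp k^{-\tau}$, where $\tau>2$. If $\tau\ge3$, assume that $|M-\rho_cn|\ge n^{1/2+\varepsilon}$ for some $\varepsilon>0$. Let $A_n\subset\mathbb N_0$ be arbitrary sets, and put $\lambda_n=np(A_n)$.

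(a) If $\lambda_n\to\infty$, then $h(A_n)/\lambda_n\xrightarrow{p}1$.

(b) If $\lambda_n\to\lambda\in[0,\infty)$, then $h(A_n)$ converges in law to $\mathrm{Poisson}(\lambda)$.

(c) If $\nu_*\ge n^c$ for some $c>0$, then the number of triangles is $(1+o_p(1))\nu_*^3/6$.

The next theorem identifies the condensate. It covers power law, log-normal and stretched exponential weights.

**Theorem 1.5.** Let $w$ be a probability distribution with mean $\rho_c$. Assume that $\gamma(k):=-\log(k^2w(k))$ is regularly varying with index $\alpha\in[0,1)$, and that $\liminf\gamma(k)/\log k>0$. Let $\delta=\rho-\rho_c>0$, and choose integers $D=D_n$ with
$$
\frac{D^3}{\gamma(D)}\sim\frac{2(1-\alpha)\rho^2}{\delta}\,n .\tag{1.2}
$$
Then
$$\log Z_n\sim-\frac{3-\alpha}2\cdot\frac{\delta n\,\gamma(D)}{D}.$$
For each $\varepsilon\in(0,1)$, the *core* $\{v:|d_v-D|\le\varepsilon D\}$ has $(1+o_p(1))\delta n/D$ vertices and total degree $(\delta+o_p(1))n$.

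**Corollary 1.6.** Let $w$ be a probability distribution with $w(k)\sim c_wk^{-\tau}$, where $\tau>2$, and let $\rho>\rho_c$. Then Theorem 1.5 holds with
$$
D\sim\Big(\frac{2(\tau-2)\rho^2}{3\delta}\,n\log n\Big)^{1/3}.
$$
Put $\xi=\sqrt{2/(\tau-2)}$.

(a) There is a deterministic $D_*\sim D$ such that the empirical distribution, over the core, of
$$\frac{d_v-D_*}{D}\sqrt{\tfrac23(\tau-2)\log n}$$
converges weakly in probability to $N(0,1)$.

(b) $\Delta/D\xrightarrow{p}1+\xi$.

(c) If $\tau>4$ and $0<\varepsilon<1-\xi$, then with probability tending to one no degree lies in $[n^{1/(\tau-1)}\log n,\,(1-\xi-\varepsilon)D]$.

(d) The number of triangles is $\big(\frac{(\tau-2)\delta^2}{9\rho}+o_p(1)\big)n\log n$.

We next consider the critical point, where the limiting degree distribution is a power law and no degree is missing from it.

**Theorem 1.7.** Let $w$ be a probability distribution with mean $\rho_c$ and $w(k)\sim c_wk^{-\tau}$, where $2<\tau<3$. Put $D=n^{1/(5-\tau)}$ and $N=nD^{1-\tau}$. Suppose that $M=\rho_cn+(x+o(1))ND$ for some $x\in\mathbb R$. The equations
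$$
c_w\int_0^\infty y^{1-\tau}(e^{ay-by^2}-1)\,dy=x,\qquad c_w\int_0^\infty y^{2-\tau}e^{ay-by^2}dy=2\rho_c^2b\tag{1.3}
$$
have a unique solution $(a,b)\in\mathbb R\times(0,\infty)$. For each $z>0$,
$$
\frac{\#\{v:d_v>zD\}}{N}\xrightarrow{p}c_w\int_z^\infty y^{-\tau}e^{ay-by^2}dy,
\qquad\text{and}\qquad \frac{\Delta}{D\sqrt{\log N}}\xrightarrow{p}b^{-1/2}.
$$

**Remark 1.8.** The value of $D$ in Corollary 1.6 agrees with formula (7) of [8]. The critical profile predicted in formula (9) of [8] is the solution of (1.3) with $a=0$, which occurs at one strictly negative value of $x$. At $x=0$ the first equation forces $a>0$, so the degree counts rise above the power law before they are cut off.

### 1.4. Identifiability and estimating parameters

The model depends on $f$ only through $f^\circ(k)=f(k)-kf(1)+(k-1)f(0)$. Adapting the estimator of [17], put
$$
\hat f(k)=\log(k!\,h_k)-k\log h_1+(k-1)\log h_0 .
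$$
By Theorem 1.2, $\hat f(k)$ is consistent for $f^\circ(k)$ whenever $J<\infty$.

**Theorem 1.9.** Under the assumptions of Theorem 1.4, for each fixed $K\ge2$ the vector $\sqrt n\,(\hat f(k)-f^\circ(k))_{2\le k\le K}$ converges in law to $N(0,\Sigma)$, where
$$
\Sigma_{jk}=\frac{1_{j=k}}{\sigma(k)}+\frac{jk}{\sigma(1)}+\frac{(j-1)(k-1)}{\sigma(0)} .
$$

This is the covariance one would get from $n$ independent draws from $\sigma$. The usual standard errors therefore remain valid when a core is present.

### 1.5. Scope for future work

Two questions remain open. One is the window excluded from Theorem 1.4 when $\tau\ge3$, in which the core should first appear. The other is the largest degree for stretched exponential weights.

## 2. Some examples

### 2.1. A Yule distribution

Let $w(k)=4/((k+1)(k+2)(k+3))$, so that $\tau=3$ and $\rho_c=1$. Take $m=n$. Half of the total degree then lies on about $n/D$ vertices of degree about $D=(\frac83n\log n)^{1/3}$. The largest degree is about $(1+\sqrt2)D$. There are about $\frac1{18}n\log n$ triangles, although the model has no triangle term.

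### 2.2. Infinite variance

Let $w(k)\sim c_wk^{-5/2}$. The largest of $n$ independent draws from $w$ has order $n^{2/3}$. In the critical window the largest degree of the ERGM has order $n^{2/5}\sqrt{\log n}$. For $\rho>\rho_c$ it has order $(n\log n)^{1/3}$. Thus adding edges lowers the largest degree.

### 2.3. Stretched exponential and log-normal weights

Let $\rho>\rho_c$. If $w(k)\propto e^{-k^\alpha}$ with $0<\alpha<1$, then $D\sim(2(1-\alpha)\rho^2n/\delta)^{1/(3-\alpha)}$. The core has order $n^{(2-\alpha)/(3-\alpha)}$ vertices, so every exponent in $(\frac12,\frac23)$ occurs. If $w(k)\propto e^{-\log^2(k+1)}$, then $D\sim(2\rho^2n\log^2n/(9\delta))^{1/3}$.

## 3. Proofs of main results

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$.

Let $d$ be a finite list of nonnegative integers with sum $M$. Give vertex $v$ exactly $d_v$ half-edges, and pair all half-edges uniformly at random [3]. Let $P(d)$ be the probability that the result is a simple graph. There are $(M-1)!!\,P(d)/\prod_v d_v!$ simple graphs with degrees $d$. Hence the degree sequence has law
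$$
\mathbb Q(d)=Z_n^{-1}P(d)\prod_{v=1}^nw(d_v),\qquad \sum_v d_v=M.\tag{3.1}
$$

Splitting a vertex into several vertices keeps a simple pairing simple, so it can only increase $P$. A special case is *detaching* a half-edge from a vertex of degree at least two, which turns that half-edge into a new vertex of degree one. Put
$$
\nu(d)=\frac1M\sum_vd_v(d_v-1),\qquad F(\nu)=\frac\nu2+\frac{\nu^2}4 .
$$

The first lemma uses McKay's switching method, and $e^{-F(\nu)}$ is the classical approximation to $P$ [15]. Comparing neighbouring degree sequences is also the idea behind [14].

**Lemma 3.1.** Let $d$ have sum $M$ and entries at most $L$. Suppose that $\eta=L^2/M$ is smaller than a suitable absolute constant. Then $P(d)>0$, and the following hold with absolute implied constants.

(a) Condition the pairing to be simple. Any $r\le6$ disjoint pairs that form no loop or multiple edge are all present with probability $M^{-r}(1+O(\eta))$.

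(b) If $d'$ is obtained from $d$ by detaching half-edges, then
$$\log P(d')-\log P(d)=\big(F(\nu(d))-F(\nu(d'))\big)(1+O(\eta)).$$
In particular, $\log P(d)=-F(\nu(d))(1+O(\eta))$.

**Lemma 3.2.** Let $q=q_n$ be a distribution on $\mathbb N_0$ with mean $M/n$ and $q(0),q(1)\ge c$. Suppose that $\sum_{k>L}k^3q(k)\le1$, where $L\ge1$ and $L^2\log n=o(n)$. Then $n$ independent draws from $q$ have sum $M$ with probability at least $1/n$.

**Lemma 3.3.** If $w$ is a probability distribution, then $\Phi$ has a unique minimizer, and
$$
\log w(0)\le\Lambda\le C(1+s_+),\quad s\ge-C,\quad \Phi_*\le0,\quad \tfrac1{2M}<t\le Cn^{-1/2}.
$$
In particular, $p(0),p(1)\ge c$ if $s$ is bounded above.

**Definition 3.4.** A pair of sequences $(L,\ell)$, with $L\ge2$ an integer, is *admissible* if, with $\eta=L^2/M$,
$$
s\le C,\qquad \ell\ge\log^2n,\qquad tL^2\le C\ell,\qquad \eta\log n\to0,
$$
and
$$
w(k)e^{sk-tkL/4-\Lambda}\le e^{-\ell k/L}\quad\text{for all }k>L.\tag{3.2}
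$$
Put $\bar p(k)=p(k)$ for $k\le L$, and $\bar p(k)=e^{-\ell k/(2L)}$ for $k>L$. Given $d$, form $\tilde d$ by splitting each entry $k>L$ into $\lfloor k/L\rfloor$ entries equal to $L$ and further entries equal to $1$. Put $\tilde\nu=\nu(\tilde d)$.

For an admissible pair, $p(k)\le e^{-\ell k/L}$ for $k>L$, and $\sum_{k>L}k^3e^{-\ell k/(4L)}$ is negligible. The next lemma compares $\mathbb Q$ with a product measure and is the main step.

**Lemma 3.5.** Let $(L,\ell)$ be admissible, and put $\kappa=\ell^2+\ell\min(\nu_*,\ell^2)$. Then
$$\log Z_n=\Phi_*+O(\ell^2+\ell\nu_*).$$
Moreover, for every $g:\mathbb N_0\to\mathbb R$, with $C$ independent of $g$,
$$
\mathbb E_{\mathbb Q}\exp\Big\{\frac12\sum_vg(d_v)+\frac18(\tilde\nu-\nu_*)^2\Big\}\le e^{C\kappa}\Big(\sum_k\bar p(k)e^{g(k)}\Big)^{n/2}.\tag{3.3}
$$

**Lemma 3.6.** Under the assumptions of Theorem 1.4, there is an admissible pair with $\ell=\log^2n$ and $\eta\le n^{-c}$.

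**Lemma 3.7.** Under the assumptions of Theorem 1.5, put $\gamma_n=\gamma(D)$. Then
$$
s\sim\frac{(2-\alpha)\gamma_n}D,\qquad t\sim\frac{(1-\alpha)\gamma_n}{D^2},\qquad\Lambda\to0,\qquad\Phi_*\sim-\frac{3-\alpha}2\cdot\frac{\delta n\gamma_n}D .
$$
In particular $\nu_*\sim\delta D/\rho$. For $\varepsilon\in(0,1)$ and $I=[(1-\varepsilon)D,(1+\varepsilon)D]$, there is $c_1>0$ such that
$$
\sum_{k\notin I}kp(k)e^{c_1\gamma_nk/D}\to\rho_c.\tag{3.4}
$$

### 3.1. Proofs of Theorems 1.2, 1.4, 1.5, 1.7 and Corollary 1.6

**Proof of Theorem 1.2.** Since $P\le1$, we have $Z_n\le\phi(u)^nu^{-M}$ for every $u>0$. This gives the upper bound.

For the lower bound, fix an integer $K>\rho$ and put $\phi_K(u)=\sum_{k\le K}w(k)u^k$. Choose $u_n$ so that the distribution $w(k)u_n^k/\phi_K(u_n)$ on $[0,K]$ has mean $M/n$. Then $u_n$ has a positive finite limit. By Lemma 3.1, $P(d)\ge c_K>0$ when all degrees are at most $K$. Lemma 3.2 now gives $Z_n\ge c_K\phi_K(u_n)^nu_n^{-M}/n$. Thus
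$$\liminf\tfrac1n\log Z_n\ge J_K:=\min_{u>0}\{\log\phi_K(u)-\rho\log u\}.$$

If $J':=\sup_KJ_K$ is infinite, so is $J\ge J'$. Otherwise the sets $\{u:\log\phi_K(u)-\rho\log u\le J'\}$ are nonempty, compact and nested. A common point shows that $J=J'$ and that the infimum is attained. The minimizer is unique by strict convexity in $\log u$. Also, $J<\infty$ exactly when $\phi$ has a positive radius of convergence.

Finally, if $J<\infty$, then (3.1) gives $\mathbb Q(d)\le e^{o(n)}\prod_v\sigma(d_v)$. Hoeffding's inequality yields the convergence of $h_k/n$. ∎

**Proof of Theorem 1.4.** Take the pair from Lemma 3.6, so that $\kappa=O(\log^6n)$. Put $\omega=\log^7n$.

*Step 1: a likely event.* Apply (3.3) and Markov's inequality with the three choices
$$g(k)=\pm n^{-1/2}(1_{k=i}-p(i)),\qquad g(k)=1_{k>L}\,k/L,\qquad g=0,$$
where $i$ is fixed. Each time, the right side of (3.3) is $e^{O(\kappa)}$. So outside an event of negligible probability,
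$$
|h_i-np(i)|\le\omega\sqrt n,\qquad\sum_{v:d_v>L}d_v\le\omega L,\qquad|\tilde\nu-\nu_*|\le\omega/2.\tag{3.5}
$$
The middle bound gives $0\le\nu-\tilde\nu\le\omega^2\eta$. Therefore the event
$$
\mathcal E=\{\Delta\le\omega L,\ |\nu-\nu_*|\le\omega,\ |h_i-np(i)|\le\omega\sqrt n\text{ for }i=0,1\}
$$
has a complement of negligible probability. Define $\mathcal E'$ in the same way, with the same bound on $\Delta$ and the other two tolerances doubled.

*Step 2: inserting a vertex.* By (3.1), the frequency vector $h$ has law proportional to $P(h)\prod_kw(k)^{h_k}/h_k!$. For $2\le k\le\omega L$, define $T_kh$ by replacing $k$ vertices of degree one with one vertex of degree $k$ and $k-1$ isolated vertices. This preserves $n$ and $M$. For $h\in\mathcal E'$,
$$
\frac{(h_k+1)\,\mathbb Q(T_kh)}{\mathbb Q(h)}=\frac{h_0!\,h_1!}{(h_0+k-1)!\,(h_1-k)!}\cdot\frac{w(k)w(0)^{k-1}}{w(1)^k}\cdot\frac{P(T_kh)}{P(h)} .
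$$
The first factor equals $(np(1))^k(np(0))^{1-k}\exp O(k\omega/\sqrt n)$, and $k\omega/\sqrt n\to0$ uniformly. Hence the product of the first two factors is $(1+o(1))\,nw(k)e^{sk-\Lambda}$.

For the last factor, apply Lemma 3.1(b) with $\omega L$ in place of $L$. Since $F'(\nu_*)=Mt$ and $tk^2\le C\omega^2\ell$,
$$
\log\frac{P(T_kh)}{P(h)}=-\big(tk(k-1)+O(\omega^3\eta)\big)\big(1+O(\omega^2\eta)\big)=-tk(k-1)+o(1).
$$
So, uniformly in $h\in\mathcal E'$ and $2\le k\le\omega L$,
$$
(h_k+1)\,\mathbb Q(T_kh)=(1+o(1))\,np(k)\,\mathbb Q(h).\tag{3.6}
$$

*Step 3: factorial moments.* Fix $r$. Let $A\subset[2,\omega L]$ and $\mathbf k\in A^r$, and put $T_{\mathbf k}=T_{k_1}\cdots T_{k_r}$. Let $[h]_{\mathbf k}$ be the number of ordered $r$-tuples of distinct vertices with degrees $\mathbf k$.

A move $T_k^{\pm1}$ changes $h_0$ and $h_1$ by $o(\sqrt n)$, and changes $\nu$ by $o(1)$. Thus $r$ such moves starting in $\mathcal E$ stay in $\mathcal E'$. Iterating (3.6) gives
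$$
[T_{\mathbf k}h]_{\mathbf k}\,\mathbb Q(T_{\mathbf k}h)=(1+o(1))\,\mathbb Q(h)\prod_{i=1}^rnp(k_i)
$$
whenever $h\in\mathcal E$ or $T_{\mathbf k}h\in\mathcal E$.

Summing over $\mathbf k$ and $h\in\mathcal E$ bounds the $r$th factorial moment of $h(A)$ from below. Conversely, every $h'\in\mathcal E$ with $[h']_{\mathbf k}>0$ equals $T_{\mathbf k}h$ for exactly one frequency vector $h$. Summing over these gives the matching upper bound, up to $n^r\mathbb Q(\mathcal E^c)$. Hence, uniformly in $A$,
$$
\mathbb E_{\mathbb Q}\big[h(A)(h(A)-1)\cdots(h(A)-r+1)\big]=(1+o(1))(np(A))^r+o(1).
$$
Chebyshev's inequality and the method of moments give (a) and (b) for such sets. Degrees $0$ and $1$ are controlled by $\mathcal E$. Degrees above $\omega L$ do not occur on $\mathcal E$ and have negligible $p$-mass. This proves (a) and (b) in general.

*Step 4: triangles.* Condition on a degree sequence in $\mathcal E$. Then $\nu\sim\nu_*\to\infty$ and $\Delta^2/M\to0$, and the graph is a pairing conditioned to be simple. The number of triples of pairs that form a triangle is $(1+o(1))(M\nu)^3/6$. By Lemma 3.1(a), the mean number of triangles is $(1+o(1))\nu^3/6$.

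In the second moment, edge-disjoint triangles contribute at most $(1+o(1))(\nu^3/6)^2$. Triangles sharing one edge contribute $O(\Delta^2(M\nu)^4M^{-5})=o(\nu^4)$, and identical triangles contribute $O(\nu^3)$. Chebyshev's inequality gives (c). ∎

**Proof of Theorem 1.5.** By (1.2), $D=n^{1/(3-\alpha)+o(1)}$ and $n\gamma_n/D\asymp D^2$. Take $L=\lceil D\log n\rceil$ and $\ell=tL^2/10$. Lemma 3.7 gives $s=o(tL)$ and $\ell\asymp\gamma_n\log^2n=o(D)$. So the pair is admissible, and $\kappa\le\ell^2+\ell\nu_*=o(D^2)$. The asymptotics of $\log Z_n$ follow from Lemmas 3.5 and 3.7.

Let $Y$ be the total degree of the vertices outside the core. Put $\theta=c_1\gamma_n/D$ and $g(k)=\theta k1_{k\notin I}$. Note that $\theta\le\ell/(4L)$. The inequality $e^y-1\le ye^y$ and (3.4) give
$$\sum_k\bar p(k)e^{g(k)}\le1+\theta(\rho_c+o(1)).$$
Since $\kappa=o(\theta n)$, inequality (3.3) becomes
$$\mathbb E_{\mathbb Q}e^{\theta Y/2}\le e^{\theta n(\rho_c+o(1))/2}.$$
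Hence $Y\le(\rho_c+o_p(1))n$. The reverse inequality follows from Theorem 1.2, since $\sigma=w$.

The core therefore has total degree $(\delta+o_p(1))n$ for every $\varepsilon$. For $\varepsilon'<\varepsilon$, the vertices with $\varepsilon'D<|d_v-D|\le\varepsilon D$ then have total degree $o_p(n)$, so there are $o_p(n/D)$ of them. Letting $\varepsilon'\downarrow0$ gives the size of the core. ∎

**Proof of Corollary 1.6.** Here $\alpha=0$ and $\gamma_n\sim\frac{\tau-2}3\log n$, which gives $D$. Theorem 1.4 applies because $M-\rho_cn\asymp n$.

Put $D_*=(s+t)/(2t)$. By Lemma 3.7, $D_*\sim D$ and $1\ll t^{-1/2}\ll D$. On $I$, the mass $p(k)$ is proportional to $(1+o(1))k^{-\tau}e^{-t(k-D_*)^2}$. Hence $\sqrt{2t}\,(k-D_*)$ is asymptotically standard normal under $p(\cdot\mid I)$. Also $np(I)\to\infty$, by (1.1) and (3.4). Part (a) now follows from Theorem 1.4(a).

Uniformly for $k=yD\ge D/\log n$, Lemma 3.7 gives
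$$
np(k)=D^{-1}\,n^{\frac23-\frac{\tau-2}3(y-1)^2+o(1+y^2)} .
$$
The limiting exponent is positive for $|y-1|<\xi$ and negative for $|y-1|>\xi$. For $k\le D/\log n$ we have $p(k)\le Cw(k)$. Summing over $k$ and applying Theorem 1.4(a) and (b) gives parts (b) and (c). Part (d) is Theorem 1.4(c) with $\nu_*\sim\delta D/\rho$. ∎

**Proof of Theorem 1.7.** Fix $a\in\mathbb R$ and $b>0$. Then
$$
e^{\Lambda(a/D,\,b/D^2)}=1+\frac{a\rho_c}D+\sum_kw(k)\Big(e^{ak/D-bk(k-1)/D^2}-1-\frac{ak}D\Big).
$$
The bracket is $O(\min(k/D,k^2/D^2))$, locally uniformly in $(a,b)$. As $2<\tau<3$, dominated convergence applies to the resulting Riemann sum. Using $n/D^2=o(N)$ and $n^2/D^4=N$, we get
$$
\frac{\Phi(a/D,b/D^2)}N\to\Psi(a,b):=c_w\int_0^\infty y^{-\tau}(e^{ay-by^2}-1-ay)\,dy-ax+\rho_c^2b^2 .
$$

The function $\Psi$ is strictly convex, and (1.3) says that $\nabla\Psi=0$. For each $b$, the left side of the first equation increases from $-\infty$ to $\infty$ with $a$, so this equation defines $a(b)$. Along this curve, the left side of the second equation is minus the derivative of the convex function $b\mapsto\min_a\{\Psi(a,b)-\rho_c^2b^2\}$. It is therefore positive, continuous and nonincreasing, and it meets $2\rho_c^2b$ exactly once.

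Pointwise convergence of convex functions is locally uniform. Hence $(sD,tD^2)$ converges to this solution $(a,b)$, and $\Lambda\to0$. For fixed $z>0$ it follows that
$$
np((zD,\infty))\sim Nc_w\int_z^\infty y^{-\tau}e^{ay-by^2}dy,\qquad np\big((zD\sqrt{\log N},\infty)\big)=N^{1-bz^2+o(1)} .
$$
Theorem 1.4 completes the proof. ∎

### 3.2. Proofs of the lemmas

**Proof of Lemma 3.1.** (a) Assume first that $P(d)>0$. Write $v(x)$ for the vertex of a half-edge $x$. Let $H$ be a set of at most eight pairs, and let $xy$ be a further pair such that $H\cup\{xy\}$ is a partial pairing with no loop or multiple edge. Among the simple pairings containing $H$, let $\mathcal A$ consist of those containing $xy$, and $\mathcal B$ of the others.

A switching takes a member of $\mathcal A$ and an ordered pair $(x',y')$ in it, outside $H\cup\{xy\}$. It replaces $xy,x'y'$ by $xx',yy'$. The result lies in $\mathcal B$ if $x'$ and $y'$ avoid $v(x)$, $v(y)$ and their neighbours. This leaves $M-O(L^2)$ choices. Each member of $\mathcal B$ arises at most once, so
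$$\Pr(xy\mid H)\le(1+O(\eta))/M.\tag{3.7}$$

Now let $|H|\le5$. In a member of $\mathcal B$, let $x',y'$ be the partners of $x,y$. This member arises from a switching unless one of the following occurs. We bound each conditional probability by iterating (3.7).

- The vertices $v(x)$ and $v(y)$ are adjacent. This has probability $O(L^2/M)$.
- We have $v(x')=v(y')$. This has probability $O(ML/M^2)$.
- The vertices $v(x')$ and $v(y')$ are joined by a third pair. This has probability $O(L^2/M^2)$ for a pair of $H$, and $O((ML)^2/M^3)$ for a pair outside $H$.

All these bounds are $O(\eta)$. Hence $M|\mathcal A|\ge|\mathcal B|-O(\eta)(|\mathcal A|+|\mathcal B|)$, which gives the lower bound matching (3.7). Multiplying conditional probabilities proves (a).

(b) Suppose that $d'$ is obtained from $d$ by detaching one half-edge $z$ from a vertex $v_0$, which is left with degree $j$. Assume that $P(d')>0$, and write $\nu'=\nu(d')$. A pairing is simple for $d$ exactly when it is simple for $d'$ and the partner of $z$ lies neither at $v_0$ nor at a neighbour of $v_0$.

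The excluded event is a disjoint union of $j$ events that specify one pair and $j(M\nu'-j(j-1))$ events that specify two pairs. By (a),
$$
1-\frac{P(d)}{P(d')}=\frac jM(1+\nu')(1+O(\eta)).
$$
This is $O(\eta)$, since $1+\nu'\le L$. In particular $P(d)>0$, and positivity follows in general by induction from the list of all ones.

Since $\nu(d)=\nu'+2j/M$, we also have $F(\nu(d))-F(\nu')=\frac jM(1+\nu')(1+O(\eta))$. This proves (b) for one step. The increments of $F$ all have the same sign, so summing over steps preserves the relative error. ∎

**Proof of Lemma 3.2.** Let $X$ have law $q$ and variance $v$, and let $\varphi$ be the characteristic function of $X-M/n$. The assumptions give $c\le v\le CL$ and $\mathbb E|X-M/n|^3\le CLv$. So, for a small constant $c'$,
$$\log\varphi(\theta)=-\tfrac12v\theta^2(1+O(L|\theta|))\quad\text{for }|\theta|\le c'/L.$$
Since $q(0),q(1)\ge c$, we also have $|\varphi(\theta)|\le e^{-c\theta^2}$ on $[-\pi,\pi]$.

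The required probability is $\frac1{2\pi}\int_{-\pi}^\pi\varphi^n$. As $L/\sqrt{nv}\to0$, the range $|\theta|\le c'/L$ contributes $(1+o(1))(2\pi nv)^{-1/2}\ge cn^{-3/4}$. The rest contributes $O(e^{-cn/L^2})$, which is negligible. ∎

**Proof of Lemma 3.3.** Treat $s,t$ as variables for the moment. For fixed $t>0$, the tilted mean increases from $0$ to $\infty$ with $s$, so the first equation in (1.1) defines $s(t)$. Along this curve, $n\sum_k k(k-1)p(k)$ is minus the derivative of the convex function $t\mapsto\min_s\{n\Lambda(s,t)-sM\}$. It is positive, continuous and nonincreasing. It therefore meets $M(2Mt-1)$ exactly once, at some $t>1/(2M)$. This stationary point is the unique minimizer.

The term $k=0$ gives $\Lambda\ge\log w(0)$. Markov's inequality gives $p([0,2M/n])\ge\frac12$, whence $\Lambda\le C(1+s_+)$. The bound $M/n\le\sum_kke^{sk}/w(0)$ gives $s\ge-C$.

Next, $\Phi_*\le\Phi(0,\frac1{2M})\le0$. Keeping only the term $k=0$ or $k=\lceil M/n\rceil$, according to the sign of $s$, gives $\Lambda\ge sM/n-C(1+t)$. Thus $(Mt-\frac12)^2\le Cn(1+t)$, and $t\le Cn^{-1/2}$. ∎

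**Proof of Lemma 3.5.** Let $\mathbb P$ and $\mathbb E$ refer to $n$ independent draws from $p$. We use repeatedly that
$$\eta(1+\nu_*)=2tL^2\le C\ell.\tag{3.8}$$
Call a list *small* if it has sum $M$ and entries at most $L$. For small $d$, put $R(d)=\log P(d)+F(\nu(d))$.

*Step 1: change of measure.* For every real $\nu$,
$$tM\nu-F(\nu)=\tfrac14\nu_*^2-\tfrac14(\nu-\nu_*)^2.$$
An entry $k>L$ contributes $\lfloor k/L\rfloor L(L-1)\ge kL/4$ to $M\tilde\nu$. So for every $d\in\mathbb N_0^n$ with sum $M$,
$$
P(d)\prod_vw(d_v)\le P(\tilde d)\prod_vw(d_v)=e^{\Phi_*-\frac14(\tilde\nu-\nu_*)^2+R(\tilde d)}\prod_v\tilde p(d_v).\tag{3.9}
$$
Here $\tilde p=p$ on $[0,L]$, and $\tilde p(k)\le e^{-\ell k/L}$ for $k>L$ by (3.2). Equality holds in (3.9) if $d$ is small.

*Step 2: a measure of deviation.* For $1\le j<L$, let $H_j(d)$ be the number of entries of $d$ in $(j,L]$, and let $\bar H_j=np((j,L])$. Define
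$$
V(d)=\frac1M\sum_{j=1}^{L-1}j\,|H_j(d)-\bar H_j| .
$$
For small $d$ we have $M\nu(d)=2\sum_jjH_j(d)$. By (1.1), $M\nu_*-2\sum_jj\bar H_j$ is nonnegative and negligible. Hence $|\nu(d)-\nu_*|\le2V(d)+1$ for small $d$.

Under $\mathbb P$ the variable $H_j$ is binomial, so $\mathbb Ee^{x|H_j-\bar H_j|}\le2e^{x^2\bar H_j}$ for $0\le x\le1$. Let $S=\sum_{j<L}j\le L^2$. Hölder's inequality with exponents $S/j$, applied with $x=yS/M$, gives
$$
\mathbb Ee^{yV}\le2e^{y^2\eta\nu_*}\le2e^{C\ell y^2}\qquad(0\le y\le1/\eta).\tag{3.10}
$$

Let $\mathcal T$ be the set of small $d\in\mathbb N_0^n$ with $V(d)\le C_1\ell$. By Lemma 3.2, the tail bound on $p$, and (3.10) with $y=1$, we have $\mathbb P(\mathcal T)\ge1/(2n)$ if $C_1$ is large. On $\mathcal T$ we have $|\nu-\nu_*|\le C\ell$.

*Step 3: the remainder $R$ is nearly constant.* Lemma 3.1(b) and (3.8) give, for small $d$,
$$
|R(d)|\le C\eta(1+\nu(d))^2\le C\ell(1+\nu_*)+C\eta(\nu(d)-\nu_*)^2.\tag{3.11}
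$$

Next let $d,d'$ be small, with $\nu(d),\nu(d')\le2\nu_*$. Sort both in decreasing order, take the entrywise minimum, and append ones to restore the sum $M$. Up to zeros, the resulting list $d''$ is obtained from each of $d,d'$ by detaching half-edges, and $H_j(d'')=\min(H_j(d),H_j(d'))$. Two applications of Lemma 3.1(b) give
$$
|R(d)-R(d')|\le\frac{C\eta(1+\nu_*)}M\sum_jj\,|H_j(d)-H_j(d')|\le C_2\ell\,(V(d)+V(d')).\tag{3.12}
$$

We claim that there are numbers $R_*$ and $y\ge0$, with
$$|R_*|\le C(\ell^2+\ell\nu_*),\qquad 2y\eta\le1,\qquad \ell(y+y^2)\le C\kappa,$$
such that for all small $d$,
$$
|R(d)-R_*|\le C\kappa+yV(d)+\tfrac18(\nu(d)-\nu_*)^2.\tag{3.13}
$$

Let $B$ be a large constant. If $\nu_*\le B\ell^2$, take $R_*=y=0$ and use (3.11).

Otherwise fix $d^*\in\mathcal T$, and take $R_*=R(d^*)$ and $y=C_2\ell$. The bound on $R_*$ follows from (3.11). In this case $\kappa\ge\ell^3$ and $\nu(d^*)\le2\nu_*$, and (3.8) gives $2y\eta\le C/B\le1$. If $\nu(d)\le2\nu_*$, then (3.13) follows from (3.12). If $\nu(d)>2\nu_*$, then (3.11) gives
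$$|R(d)|+|R_*|\le C\eta\,\nu(d)^2\le\tfrac18(\nu(d)-\nu_*)^2.$$
This proves the claim.

*Step 4: conclusion.* Summing (3.9) over $\mathcal T$ and using (3.13) gives
$$Z_n\ge e^{\Phi_*+R_*-C\kappa}.\tag{3.14}$$

For general $d$ we have $V(\tilde d)\le V(d)+\eta\sum_{v:d_v>L}d_v/L$. Since $y\eta\le\ell/2$, the bounds (3.9) and (3.13) give
$$
P(d)\prod_vw(d_v)\le e^{\Phi_*+R_*+C\kappa+yV(d)-\frac18(\tilde\nu-\nu_*)^2}\prod_v\bar p(d_v).\tag{3.15}
$$

Replacing the entries above $L$ by $0$ does not change $V$, and it maps $\bar p$ to a measure bounded by $(1+n^{-2})p$. So by (3.10),
$$\sum_{d\in\mathbb N_0^n}e^{2yV(d)}\prod_v\bar p(d_v)\le2\,\mathbb Ee^{2yV}\le e^{C\kappa}.$$
Summing (3.15) now gives $Z_n\le e^{\Phi_*+R_*+C\kappa}$. With (3.14), this proves the first assertion.

For (3.3), divide (3.15) by (3.14), so that $R_*$ cancels. Then multiply by the exponential on the left of (3.3), sum over $d$, and apply the Cauchy–Schwarz inequality. ∎

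**Proof of Lemma 3.6.** Apply $p(k)\le1$ at $k=\lceil t^{-1/2}\rceil$, which tends to infinity. By Lemma 3.3 this gives $sk\le C(1+s_+)+C\log n$. Hence
$$s\le C\sqrt t\log n=o(1).\tag{3.16}$$
Put $\ell=\log^2n$. Fix a small $\zeta>0$, and put $k_1=n^{1/2-\zeta}$. There are three cases.

*Case 1: $\nu_*\ge n^\zeta$.* Take $L=\lceil Bt^{-1/2}\log n\rceil$ with $B$ a large constant. Then $tL^2\le C\ell$ and $\eta\le C\ell/\nu_*$, and (3.2) follows from (3.16).

*Case 2: $\nu_*<n^\zeta$ and $s\le-1/k_1$.* Take $L=\lceil2\ell k_1\rceil$. Since $t\le Cn^{\zeta-1}$, we have $tL^2\to0$. Also $\eta\le C\ell^2n^{-2\zeta}$, and (3.2) holds because $s\le-2\ell/L$.

*Case 3: $\nu_*<n^\zeta$ and $s>-1/k_1$.* We show that this case cannot occur. Here $tk_1^2\le1$, and $|s|\le1/k_1$ by (3.16). So $\Lambda=O(1)$ and
$$e^\Lambda p(k)=w(k)e^{O(k/k_1)}\quad\text{for }k\le k_1.$$
If $\tau<3$, then (1.1) gives $\nu_*\ge ck_1^{3-\tau}$. This exceeds $n^\zeta$ when $\zeta$ is small.

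If $\tau\ge3$, then $\sum_{k\le k_1}k^2w(k)=O(\log n)$. By (1.1) and the tail of $w$, also $\sum_{k>k_1}k(p(k)+w(k))=O(n^\zeta/k_1)$. Hence $e^\Lambda=1+O(n^\zeta/k_1)$, and
$$M/n=\sum_kkp(k)=\rho_c+O(n^{-1/2+2\zeta}).$$
This contradicts the assumption on $M$ when $2\zeta<\varepsilon$. ∎

**Proof of Lemma 3.7.** Put $N=n\gamma_n/D$ and
$$\psi_{a,b}(k)=\gamma_n\Big(\frac{ak}D-\frac{bk(k-1)}{D^2}\Big),\qquad \chi(a,b)=-a+\frac{b^2}{2(1-\alpha)}.$$
By (1.2), $(M\gamma_n/D^2)^2\sim\delta N/(2(1-\alpha))$. The weighted arithmetic–geometric mean inequality gives
$$
(2-\alpha)x-(1-\alpha)x^2\le x^\alpha\quad(x>0),\tag{3.17}
$$
with equality only at $x=1$.

*Step 1: domination.* Suppose that $(a_n,b_n)\to(a,b)\in(0,\infty)^2$. Suppose also that $ax-bx^2\le(1-2c)x^\alpha$ on a set $X\subset(0,\infty)$, where $0<c<\frac12$. We claim that, for some $k_0$ and all large $n$,
$$\psi_{a_n,b_n}(k)\le(1-c)\gamma(k)\quad\text{whenever }k\ge k_0\text{ and }x=k/D\in X.$$
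For large $x$ the left side is negative. On compact subsets of $(0,\infty)$, the ratio $\gamma(k)/\gamma_n$ converges uniformly to $x^\alpha$. For small $x$, Potter's bound $\gamma_n/\gamma(k)\le2x^{-(1+\alpha)/2}$, valid for $k_0\le k\le D$, gives $\psi_{a_n,b_n}(k)/\gamma(k)\le2a_nx^{(1-\alpha)/2}$. These two facts about regular variation are [2, Theorems 1.5.2 and 1.5.6].

This proves the claim. For these $k$ we obtain the summable bound
$$kw(k)e^{\psi_{a_n,b_n}(k)_+}\le k^{-1}e^{-c\gamma(k)}.\tag{3.18}$$

*Step 2: upper bound on $\Phi_*$.* Take $a=(1-2c)(2-\alpha)$ and $b=1-\alpha$. By (3.17), Step 1 applies with $X=(0,\infty)$. Dominated convergence gives
$$
\Lambda\Big(\frac{a\gamma_n}D,\frac{b\gamma_n}{D^2}\Big)\le\frac{a\gamma_n}D\sum_kkw(k)e^{\psi_{a,b}(k)_+}=\frac{a\gamma_n}D(\rho_c+o(1)).
$$
Thus $\Phi_*/(\delta N)\le\chi(a,b)+o(1)$. Letting $c\downarrow0$ gives $\limsup\Phi_*/(\delta N)\le-(3-\alpha)/2$.

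*Step 3: locating the minimizer.* Write $s=a_n\gamma_n/D$ and $t=b_n\gamma_n/D^2$. Since $w$ has a finite mean, $w((D,\infty))=o(1/D)$ and $\sum_{k\le D}k^2w(k)=o(D)$. Restrict the sum defining $\Lambda$ to $k\le D$ and apply Jensen's inequality. This gives
$$
\frac{\Phi_*}{\delta N}\ge\chi(a_n,b_n)-o(1+|a_n|+b_n^2).
$$

Next, the sum of $kp(k)$ over $D\le k\le D+D/\gamma_n$ is at most $M/n$. By regular variation and the bound on $\Lambda$ in Lemma 3.3, this sum is at least
$$(2\gamma_n)^{-1}\exp\big\{\gamma_n\big(a_n-b_n-1-o(1+|a_n|+b_n)\big)\big\}.$$
Therefore $a_n\le1+b_n+o(1+|a_n|+b_n)$.

Together with $\Phi_*\le0$, these two inequalities show that $(a_n,b_n)$ is bounded. Every limit point $(a,b)$ satisfies $a\le1+b$, and so by Step 2,
$$
-\frac{3-\alpha}2\ge\chi(a,b)\ge\chi(1+b,b)=-\frac{3-\alpha}2+\frac{(b-1+\alpha)^2}{2(1-\alpha)} .
$$
Hence $(a,b)=(2-\alpha,1-\alpha)$. This gives the asymptotics of $s$, $t$ and $\Phi_*$.

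*Step 4: proof of (3.4).* The ratio of the left side of (3.17) to the right side has supremum less than $1$ on $X=\{x>0:|x-1|>\varepsilon\}$. So for small $c_1$, Step 1 applies on $X$ to $(a_n+c_1,b_n)$. By (3.18) and dominated convergence,
$$e^\Lambda\sum_{k\notin I}kp(k)e^{c_1\gamma_nk/D}\to\rho_c,\qquad e^\Lambda(1-p(I))\to1.$$
Since $p(I)=O(1/D)$, we conclude that $\Lambda\to0$, and (3.4) follows. ∎

### 3.3. Proof of Theorem 1.9

We keep the notation from the proof of Theorem 1.4. By (3.5), with probability tending to one we have $\Delta\le\omega L$ and $|h_i-np(i)|\le\omega\sqrt n$ for all $i\le K$. Comparing with Theorem 1.2 shows that $p(i)\to\sigma(i)$. Condition on a value of $(h_j)_{j>K}$ taken by some vector $h^0$ in this event. The estimates below are uniform in that value.

Now $h_0$ and $h_1$ are affine functions of $z=(h_2,\dots,h_K)$. The vector $z$ ranges over the lattice points of the polytope on which $h_0,\dots,h_K\ge0$. Its conditional law is proportional to $e^{U(z)}P(h)$, where
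$$
U(z)=\sum_{i=0}^K\big(h_i\log w(i)-\log\Gamma(h_i+1)\big).
$$
On the whole polytope, $\nabla^2U\preceq-\mathrm{Id}/(n+1)$. Within distance $o(n)$ of the point $z^0$ corresponding to $h^0$,
$$
\partial_kU=f^\circ(k)-\hat f(k)+O(1/n),\qquad\nabla^2U=-(\Sigma+o(1))/n .
$$
At $z^0$ we have $\partial_kU=tk(k-1)+O(\omega/\sqrt n)=O(\omega/\sqrt n)$. By strong concavity, the maximizer $z^*$ of $U$ lies within $O(\omega\sqrt n)$ of $z^0$. It is therefore an interior point, and $\nabla U(z^*)=0$.

For two lattice points $z,z'$, apply Lemma 3.1(b) to pass from each to their coordinatewise minimum. Since $\nu\le\omega L=o(\sqrt n)$, the two values of $\log P$ differ by $o(|z-z'|/\sqrt n)$.

Consequently the mass function of $y=(z-z^*)/\sqrt n$ is proportional to a function that equals $\exp\{-\frac12y^{\top}\Sigma y+o(1)\}$ on compact sets and is at most $Ce^{-c|y|^2}$ everywhere. So $y$ converges in law to $N(0,\Sigma^{-1})$. Finally,
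$$\sqrt n\,(\hat f-f^\circ)=-\sqrt n\,\nabla U(z)+o_p(1)=\Sigma y+o_p(1),$$
which converges in law to $N(0,\Sigma)$. ∎
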